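# The Sample Complexity of Robustness to Unknown Local Paraphrases

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers over discrete inputs can be fooled by rewriting short phrases into synonymous ones, and certified defenses usually need the attacker's list of synonyms. We ask how much clean data can replace that list. We call two phrases synonymous if exchanging them multiplies the probability of every labeled input by the same bounded factor. The attacker may rewrite any number of phrases in each of a constant number of rounds.

For binary classification of sequences, with bounded phrase length and boundedly many synonyms per phrase, we prove that a sample polynomial in the vocabulary size, the input length and $1/\varepsilon$ suffices. It turns any classifier into one whose expected robust error is at most the original's clean error plus $\varepsilon$. This holds for every distribution and allows paraphrases that change the length. The learner is not computationally efficient.

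On images with $L$ pixels and suitable constant parameters, the same task has worst-case sample complexity $2^{\Theta(\sqrt L)}$. On any connected bounded-degree graph, given enough synonyms and rounds, the exponent lies between constant multiples of the cutwidth and the treedepth.

## 1 Introduction

Classifiers of text and DNA can be fooled by edits that leave the meaning of an input intact. Kuleshov et al. (2021) call these synonymous adversarial examples. They trace them to spurious correlations between tokens and labels in a dataset that is too small for its vocabulary, and analyze this effect for Naive Bayes on independent tokens. If their explanation holds in general, enough clean data should remove the vulnerability in any domain, without anyone having to list the synonyms.

This paper asks how much data that takes when synonyms are phrases. Phrases depend on their neighbors, overlap, and may change the length of a text. The paraphrases of an input are therefore not a product of independent choices. There are exponentially many of them, and an attacker can choose one unlike anything in the training set.

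We find that the answer depends on how the input is laid out. On sequences, polynomially many examples suffice under the assumptions in the abstract, whatever the dependence between tokens. On images, a spurious correlation can survive a number of examples exponential in the side length, even with a fixed vocabulary. The ratio of data to vocabulary therefore cannot explain synonymous adversarial examples in every domain.

**Contributions.**

1. We give a defense against unknown, overlapping paraphrase rules that uses only clean examples. Its sample size is exponential only in the depth of a recursive partition of the input, which is logarithmic for sequences (Theorem 1).
2. We show that rules which preserve a distribution only *on average*, with small enough error, can be withstood simultaneously in the *worst case* (Proposition 1).
3. We prove lower bounds for every learner, on images and on all connected bounded-degree graphs (Theorem 2). In their parameter ranges, their exponents match the upper bound up to a constant on images and up to $O(\log L)$ in general.

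## 2 Background

Labels lie in $\{0,1\}$. Tokens come from a vocabulary of size $V\ge2$, and inputs form a finite set $\mathcal X$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_P(f)$ be the error of a classifier $f$, and let $\mathrm{err}^*_P$ be the least such error. Distributions are extended by zero outside $\mathcal X$.

**Sequences.** Here $\mathcal X$ consists of the strings of length at most $L$, where $L\ge2$. A *rule* is a pair $(u,v)$ of distinct nonempty phrases of length at most $\ell$. Its *moves* are $\alpha u\beta\to\alpha v\beta$, one for each pair of strings $\alpha,\beta$. Insertions, deletions and context-dependent substitutions are expressed by including context in the phrase.

**Layouts.** Here $G$ is a connected graph with $L\ge2$ sites and degrees at most $\Delta$, and an input assigns a token to each site. A *rule* consists of a clique of $G$, called its window, and two distinct fillings $u,v$ of that window, which we also call phrases. Its *moves* replace $u$ by $v$. For images, we join pixels that lie in a common $3\times3$ patch.

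**Width parameters.** The *cutwidth* $\mathrm{cw}(G)$ is the minimum, over orderings of the sites, of the largest number of edges leaving a prefix. The *treedepth* $\mathrm{td}(G)$ is the least number of stages needed to delete all sites, when each stage deletes one site from every component.

Repeatedly cutting an optimal ordering in half gives $\mathrm{td}(G)\le 1+\mathrm{cw}(G)\lceil\log_2L\rceil$. Repeatedly cutting a square image into quarters gives treedepth $O(\sqrt L)$.

We put $h=\lceil\log_2L\rceil$ for sequences and $h=\mathrm{td}(G)$ for layouts.

## 3 Synonymous Paraphrases

Kuleshov et al. require a perturbed text to keep its meaning and to remain about as likely as the original. We impose a local version of these two requirements.

**Definition.** The *defect* of a rule $r$ at ratio $c$ is
$$
\mathrm{def}_P(r,c)=\sum_{x\to x'\text{ in }r}\ \sum_{y}\left|\frac{P(x',y)}{c}-P(x,y)\right|.
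$$
Fix $\kappa\ge1$. The rule is *$\delta$-synonymous* for $P$ if its defect is at most $\delta$ for some $c\in[1/\kappa,\kappa]$. Defect zero means that the second phrase is $c$ times as likely as the first, in every context and under either label.

A *table* is a set of rules in which each phrase occurs at most $S$ times, where $S\ge2$. For layouts, we count separately in each window.

An *attack* from a table $T$ has $D$ rounds. Each round applies any number of moves of $T$ at disjoint places. For a score $g$ with values in $[0,1]$, define
$$
\mathrm{rob}_{P,T}(g)=\mathbb E_{(x,y)\sim P}\ \max_z|g(z)-y|,
$$
where $z$ ranges over the results of attacks on $x$. For a classifier, this is the error against an attacker who knows it completely.

Throughout, constants in $O(\cdot)$ depend only on $\ell$, $\Delta$ and $D$. The number $M$ of possible rules is at most $LV^{O(1)}$. In both domains $L\le2^{O(h)}$.

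### 3.1 Constructing a Robust Classifier

The learner receives a classifier $f$ and independent clean examples. It knows the numerical parameters, but has no table and no access to an attacker.

It fits a model $\mu$ of the data and defends against the rules that look synonymous under $\mu$. The model need not be close to $P$. It only has to agree with $P$ on the statistics used to justify the defense.

**Algorithm 1.** Fix a tolerance $\delta$ and put $b=2\kappa L$. Let $\mathcal C$ be the set of ratios $c\in[1/\kappa,\kappa]$ with $1/c\in 1/\kappa+(\delta/L)\mathbb Z$. Start with $\mu$ uniform on $\mathcal X\times\{0,1\}$, and repeat:

1. Let $R$ contain each rule with $\mathrm{def}_\mu(r,c)\le5\delta$ for some $c\in\mathcal C$, and assign it one such ratio.
2. Let $g$ be the score from Proposition 1 for $\mu$, $R$ and $d=5M\delta$.
3. Form the following *tests*, which are functions of $(x,y)$ bounded by $b$ in absolute value:
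   - the loss $|f(x)-y|$;
   - for each table $T\subseteq R$, the loss $\max_z|g(z)-y|$;
   - for each rule $r$ and each $c\in\mathcal C$, the function $\Phi_{r,c}$ of Appendix A.4, whose mean under $\mu$ is $\mathrm{def}_\mu(r,c)$.
4. Draw a fresh batch. If a test or its negative, say $\Phi$, has batch mean above $\mathbb E_\mu\Phi+2\delta$, multiply $\mu$ by $e^{\delta\Phi/b^2}$, normalize, and continue.
5. Otherwise draw one threshold $U$ uniformly from $[0,1]$ and return $\hat f(z)=\mathbf 1\{g(z)>U\}$.

## 4 Towards Explaining When Clean Data Suffices

### 4.1 Intuition

Clean data can refute a rule but cannot confirm it. Some surviving rules may fail on very rare inputs, and an attacker can steer towards rare inputs. The question is whether nearly valid rules can connect typical examples of opposite classes.

On a line, a paraphrase can be carried out from left to right, with a boundary of constant size between old and new text. This suggests that a connection between the classes would already be visible in a moderate sample. In an image, the boundary must at some point be long, and inputs with a long boundary may be exponentially rare.

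This picture is only a guide, since the attacker can correlate edits at distant places. Our proof partitions the input recursively and smooths away the attacker's influence on each boundary. Full proofs are in Appendix A.

### 4.2 Approximate Synonyms Can Be Withstood

**Proposition 1.** *There is a number $s$ with $1\le s\le(S\kappa)^{O(h)}$ and the following property. Let $\mu$ be any distribution on $\mathcal X\times\{0,1\}$. Let $R$ be any set of rules, with ratios in $[1/\kappa,\kappa]$, whose defects under $\mu$ sum to at most $d$, where $d>0$. Then a single score $g$ satisfies*
$$
\mathrm{rob}_{\mu,T}(g)\le\mathrm{err}^*_\mu+(s^2d)^{1/4}
\qquad\text{for every table }T\subseteq R.
$$

The set $R$ need not itself be a table, and its ratios need not be consistent with one another.

### 4.3 Clean Data Suffices

**Theorem 1.** *There is a constant $C$, depending only on $\ell,\Delta,D$, such that the following holds for sequences and for layouts. Let $0<\varepsilon<1$ and*
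$$
N=(V/\varepsilon)^{C}(S\kappa)^{Ch}.
$$
*For every distribution $P$ and every fixed classifier $f$, Algorithm 1 with suitable parameters uses at most $N$ examples and returns a classifier $\hat f$ with*
$$
\mathbb E\,\mathrm{rob}_{P,T}(\hat f)\le\mathrm{err}_P(f)+\varepsilon
$$
*for every table $T$ of rules that are $(1/N)$-synonymous for $P$.*

For sequences, $N=(V/\varepsilon)^{O(1)}L^{O(\log(S\kappa))}$, which is polynomial when $S$ and $\kappa$ are bounded. The attacker may rewrite the entire text. The benchmark is the *clean* error of $f$, which need not have any robustness of its own.

### 4.4 Spurious Correlations Can Persist

**Theorem 2.** *Consider either of the following settings.*

*(a) Images with $3k\times3k$ pixels, where $k\ge3$, $D=1$, $V=514$ and $S=2\cdot514^4$. Put $n=2^k$.*

*(b) Any layout, where $\Delta\ge2$, $D\ge\Delta+1$ and $V\ge S\ge(320\Delta L)^{2\Delta}$. Put $n=S^{\mathrm{cw}(G)/(2\Delta(\Delta+1))}$.*

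*There are distributions $P_1,P_2$, tables $T_1,T_2$ and a classifier $f$ such that:*

- *every rule of $T_i$ has defect zero under $P_i$ at ratio $1$;*
- *for each $i$, some classifier has zero robust error on $(P_i,T_i)$;*
- *$f$ has clean error at most $0.02$ under both distributions;*
- *every learner given $f$ and at most $n$ examples has expected robust error at least $0.4$ on one of the two pairs.*

At a small fixed $\varepsilon$ and $\kappa=1$, the two theorems give sample complexity $2^{\Theta(\sqrt L)}$ in setting (a). In setting (b) with $V=S$, they place it between $S^{\Omega(\mathrm{cw}(G))}$ and $S^{O(\mathrm{td}(G))}$.

The construction has two global features that almost always agree. One determines the label, while the other is spurious and can be overwritten by local synonyms. The learner cannot tell which is which until it sees them disagree.

## 5 Previous Work and Discussion

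**Defenses against substitutions.** The certified methods of Jia et al. (2019), Huang et al. (2019) and Ye et al. (2020) take the substitution sets as input. For known perturbation sets, Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in the VC dimension. Shao et al. (2022) characterize learning under known transformations. The closest work on unknown perturbations is that of Montasser et al. (2021), whose learners query or observe an attacker. We replace that access with a distributional notion of synonymy, in the tradition of Harris (1954). We know of no earlier polynomial guarantee from clean data for unknown rules that overlap or change the length of the input.

**Sources of the techniques.** Algorithm 1 uses the familiar method of fitting a model until it passes a family of tests (Trevisan et al., 2009; Dwork et al., 2021). Representing a distribution by its square root is standard for reversible Markov chains, and Liu et al. (2024) study nearly stationary distributions of such chains. Smoothing before applying an unstable operator, as in Lemma 1, has a precedent in finite elements (Christiansen and Winther, 2008).

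Berger et al. (2005) bound the relaxation time of Glauber dynamics for spin systems in terms of cutwidth. Our rules may mix exponentially slowly or not at all, so Proposition 1 cannot rely on mixing.

Theorem 2 uses the Ising model in the representation of Edwards and Sokal (1988), a Peierls-type path count, and the monotonicity argument of Bienstock and Seymour (1991).

**Limitations.** Algorithm 1 stores a distribution over all inputs, and the exponents in Theorem 1 are large. The guarantee concerns rules that preserve the labeled distribution to high accuracy, which is stronger than a human judgment of synonymy. We leave open whether an efficient learner exists for sequences, and whether cutwidth can replace treedepth in the upper bound at the cost of a factor polynomial in $L$.

## 6 Conclusion

For local distributional synonyms and a bounded number of rounds, clean data can replace knowledge of the attacker's table. The amount needed depends on how easily the input can be cut into pieces. With bounded synonym counts and ratios it is polynomial for sequences, while for images it can be exponential in the side length.

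## References

- N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 2005.
- D. Bienstock, P. Seymour. Monotonicity in graph searching. *J. Algorithms*, 1991.
- S. Christiansen, R. Winther. Smoothed projections in finite element exterior calculus. *Math. Comp.*, 2008.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
- R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Z. Harris. Distributional structure. *Word*, 1954.
- P.-S. Huang et al. Achieving verified robustness to symbol substitutions via interval bound propagation. arXiv:1909.01492, 2019.
- R. Jia, A. Raghunathan, K. Göksel, P. Liang. Certified robustness to adversarial word substitutions. arXiv:1909.00986, 2019.
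- V. Kuleshov, E. Nikishin, S. Thakoor, T. Lau, S. Ermon. Quantifying and understanding adversarial examples in discrete input spaces. arXiv:2112.06276, 2021.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. arXiv:2102.02145, 2021.
- H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. arXiv:2202.07552, 2022.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- M. Ye, C. Gong, Q. Liu. SAFER: a structure-free approach for certified robustness to adversarial word substitutions. arXiv:2005.14424, 2020.

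## A Theoretical Analysis

### A.1 Decoders

A *system* consists of a set of inputs with positive weights $\rho$, a finite subset $\mathcal X$, a collection of moves with ratios, and a family of attacks for each table. In our applications the moves come from all of $R$, while each attack uses one table $T\subseteq R$.

For a function $\varphi$ supported on $\mathcal X$ and a move of ratio $c$, put
$$
\nabla\varphi(x\to x')=c^{-1/2}\varphi(x')-\varphi(x).
$$
The norm and the energy are
$$
\|\varphi\|^2=\sum_x\rho(x)\varphi(x)^2,
\qquad
\mathcal E(\varphi)=\sum_{x\to x'}\rho(x)\,|\nabla\varphi(x\to x')|^2 .
$$

For an attack $a$ from $x$ to $z$, let $c_a$ be the product of its ratios. Let $Q$ be a linear map with nonnegative entries that takes functions on $\mathcal X$ to functions of $z$. Define
$$
E_Q\varphi(x)=\max_{a:x\to z}\big|c_a^{-1/2}Q\varphi(z)-\varphi(x)\big|,
\qquad
M_Q\varphi(x)=\max_{a:x\to z}\big|c_a^{-1/2}Q\varphi(z)\big|.
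$$
An empty maximum is zero. We call $Q$ an *$s$-decoder* if
$$
\|E_Q\varphi\|\le s\,\mathcal E(\varphi)^{1/2}
$$
for every $\varphi$ and every table. In particular, $Q$ does not depend on the table.

**Lemma 1.** *If a system has an $s$-decoder, then it has a $2s$-decoder $Q'$ with $\|M_{Q'}\varphi\|\le2\|\varphi\|$ for every $\varphi$ and every table.*

*Proof.* Let $H$ be the self-adjoint operator on functions on $\mathcal X$ with $\langle\varphi,H\varphi\rangle_\rho=\mathcal E(\varphi)$. It is positive semidefinite. Its off-diagonal entries are nonpositive, so $e^{-s^2H}$ has nonnegative entries.

Let $Q$ be the given decoder, and put $Q'=Qe^{-s^2H}$ and $\psi=e^{-s^2H}\varphi$. For $t\ge0$ we have $te^{-2t}\le1$ and $(1-e^{-t})^2\le t$. The spectral theorem therefore gives
$$
\|\psi\|\le\|\varphi\|,\qquad
\mathcal E(\psi)\le\mathcal E(\varphi),\qquad
s^2\mathcal E(\psi)\le\|\varphi\|^2,\qquad
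\|\psi-\varphi\|^2\le s^2\mathcal E(\varphi).
$$
Both claims now follow from the pointwise bounds
$$
E_{Q'}\varphi\le E_Q\psi+|\psi-\varphi|,
\qquad
M_{Q'}\varphi\le E_Q\psi+|\psi|. \qquad\square
$$

In a *product* of systems, weights multiply, a move acts on one coordinate, and an attack is a tuple of attacks.

**Lemma 2.** *A product of $k$ systems with $s$-decoders has a $2^{k+1}s$-decoder.*

*Proof.* Take $Q=Q_1'\otimes\dots\otimes Q_k'$, with factors from Lemma 1. Fix an attack $(a_1,\dots,a_k)$ from $x$ to $z$. In coordinate $i$, let $A_i$ be the functional $\varphi\mapsto c_{a_i}^{-1/2}Q_i'\varphi(z_i)$, and let $I_i$ be evaluation at $x_i$. Then
$$
A_1\cdots A_k-I_1\cdots I_k
=\sum_{j}A_1\cdots A_{j-1}(A_j-I_j)I_{j+1}\cdots I_k .
$$
Each $A_i$ has nonnegative coefficients. So the $j$th term, applied to $\varphi$, has absolute value at most
$$
\big(M_{Q_1'}\cdots M_{Q_{j-1}'}E_{Q_j'}\varphi\big)(x),
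$$
where each operator acts on its own coordinate. This bound does not depend on the attack. Applying Lemma 1 one coordinate at a time bounds its norm by $2^{j}s\,\mathcal E(\varphi)^{1/2}$. Sum over $j$. $\square$

The bound $2$ in Lemma 1 does not depend on $s$. This is why a recursion will lose only a fixed factor at each level.

**Reordering an attack.** Say that a move *consumes* all tokens of the old phrase and *produces* all tokens of the new one. The *history* of a token of $z$ contains the move that produced it, if any. Recursively, it also contains each move that produced a token consumed by a move in the history. Each recursive step goes back at least one round, so a history has at most $m=O(1)$ moves.

Two consecutive moves commute unless the second consumes a token produced by the first. For sequences, this uses that phrases are nonempty. We may therefore perform a history first. The remaining moves still form $D$ rounds, and none of them touches the chosen token.

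Suppose that $a$ consists of a path $w$ of at most $m$ moves from $x$ to $\tilde x$, followed by an attack $a'$. For every real $\gamma$, telescoping and Cauchy–Schwarz give
$$
\big|c_a^{-1/2}\gamma-\varphi(x)\big|^2
\le(m+1)\kappa^m\Big(\big|c_{a'}^{-1/2}\gamma-\varphi(\tilde x)\big|^2+\sum_{e\in w}|\nabla\varphi(e)|^2\Big). \tag{1}
$$

### A.2 Constructing Decoders

**Lemma 3.** *In either domain, the system with unit weights and all attacks starting in $\mathcal X$ has an $(S\kappa)^{O(h)}$-decoder.*

*Proof for layouts.* We use induction on treedepth over connected sets of sites, keeping only the rules whose windows lie in the set.

Choose a site $i$ whose deletion leaves components of smaller treedepth. There are at most $\Delta$ components, and none in the base case. Suppose that they have $s$-decoders. Treat $i$ as one more factor with no moves, for which the identity is a $0$-decoder. A window avoiding $i$ lies in a single component. Lemma 2 therefore gives a $2^{\Delta+2}s$-decoder $Q$ for attacks that avoid $i$.

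Reorder a general attack so that the history $w$ of the final token at $i$ comes first. The rest of the attack avoids $i$. The path $w$ has at most $m$ moves of $T$, all within distance $D$ of $i$. Since $T$ is a table, each input lies on at most $S^{O(1)}$ such paths.

Apply (1) with $\gamma=Q\varphi(z)$, bound the maximum over $w$ by a sum, and sum over $x$. For general attacks this gives
$$
\|E_Q\varphi\|^2\le(S\kappa)^{O(1)}(s^2+1)\,\mathcal E(\varphi).
$$
There are $h$ levels, which proves the claim.

*Proof for sequences.* Put $n_j=2(3/2)^j$. System $j$ has all strings as inputs, weights $\rho_j(x)=e^{-|x|/n_j}$, and the attacks whose result has length at most $n_j$. Functions $\varphi$ remain supported on $\mathcal X$. Write $\mathcal E_j$ for the energy.

A round changes length by a factor of at most $\ell$. So every string arising in an attack of system $j$, even after reordering, has length at most $\ell^{2D}n_j$. On these strings, $\rho_j$ and $\rho_{j-1}$ lie between a positive constant and $1$. We may thus insert or remove these weights at constant cost.

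For $j=0$, take $Q_0\varphi(z)=\varphi(z)$. An attack has $O(1)$ moves, and each string lies on $S^{O(1)}$ attacks. Enlarge $m$ if needed and apply (1) with $w=a$. This shows that $Q_0$ is an $(S\kappa)^{O(1)}$-decoder.

Now let $Q_{j-1}$ be an $s$-decoder for system $j-1$. Lemma 2 gives an $8s$-decoder $Q_\times$ for the product of two copies, whose energy we denote by $\mathcal E_\times$. Put $\tilde\varphi(x_1,x_2)=\varphi(x_1x_2)$.

A move from a string of length $t$ appears in the product once for each way of cutting its context, hence at most $t+1$ times. Also
$$
(t+1)e^{-t/n_{j-1}}=(t+1)e^{-t/(2n_j)}e^{-t/n_j}\le2n_je^{-t/n_j}.
$$
Consequently
$$
\mathcal E_\times(\tilde\varphi)\le2n_j\,\mathcal E_j(\varphi). \tag{2}
$$

If $|z|\le n_{j-1}$, define $Q_j\varphi(z)=Q_{j-1}\varphi(z)$. Since $\mathcal E_{j-1}\le\mathcal E_j$, attacks with such results contribute $O(s^2)\mathcal E_j(\varphi)$ to $\|E_{Q_j}\varphi\|^2$.

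If $n_{j-1}<|z|\le n_j$, let $I$ be the set of integers in $[n_{j-1}/2,\,n_{j-1}]$, so that $|I|\ge n_j/6$. Define
$$
Q_j\varphi(z)=\frac1{|I|}\sum_{i\in I}Q_\times\tilde\varphi(z_{\le i},z_{>i}).
$$
Both pieces have length at most $n_{j-1}$.

Fix an attack from $x$ to such a $z$. For each $i\in I$, perform first the history $w$ of the $i$th token of $z$, and cut the resulting string just after that token, obtaining $x_1x_2$. Call $(w,x_1,x_2)$ a *cut history*. The remaining moves form attacks from $x_1$ to $z_{\le i}$ and from $x_2$ to $z_{>i}$. We need two facts.

- *Different values of $i$ give different cut histories.* A move of the fixed attack is identified by the tokens it consumes. Following $w$ from $x$ therefore identifies its moves, and the cut then identifies the chosen token.
- *A given pair $(x_1,x_2)$, or a given move, belongs to at most $S^{O(1)}$ cut histories, over all attacks from $T$.* All moves of $w$ are linked by consumption to the chosen token, so no untouched token separates them from it. They thus act within a block of $O(1)$ tokens. Starting from the given pair or move, each of at most $m$ further moves has $O(S)$ possibilities, and the cut has $O(1)$.

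Apply Jensen's inequality to the average over $i$, and then (1). By the first fact, we can bound the sum over $i$ by a sum over all cut histories from $x$, which no longer depends on the attack. The contribution of these attacks to $\|E_{Q_j}\varphi\|^2$ is therefore at most
$$
\frac{O(\kappa^m)}{n_j}\sum_{(w,x_1,x_2)}
\Big(E_{Q_\times}\tilde\varphi(x_1,x_2)^2+\sum_{e\in w}|\nabla\varphi(e)|^2\Big).
$$
By the second fact and (2), this is at most
$$
\frac{(S\kappa)^{O(1)}}{n_j}\Big(64s^2\mathcal E_\times(\tilde\varphi)+\mathcal E_j(\varphi)\Big)
\le(S\kappa)^{O(1)}(s^2+1)\,\mathcal E_j(\varphi).
$$

After $O(h)$ levels we have $n_j\ge\ell^DL$, so system $j$ contains every attack starting in $\mathcal X$. Its weights are at least $1/e$ on $\mathcal X$ and at most $1$ everywhere. This gives the claim for unit weights. $\square$

### A.3 Proof of Proposition 1

Let $Q$ be the $s$-decoder from Lemma 3, with $s\ge1$. Put $\psi_y(x)=\sqrt{\mu(x,y)}$ and $\psi=(\psi_0,\psi_1)$. Since $(\sqrt p-\sqrt q)^2\le|p-q|$,
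$$
\mathcal E(\psi_0)+\mathcal E(\psi_1)\le d.
$$

For $v=(v_0,v_1)\ne0$ let $\pi(v)=v_1^2/|v|^2$, and set $\pi(0)=1/2$. This function is unchanged by positive scaling, and $\pi(\psi(x))=\mu(y=1\mid x)$. For $v\ne0$,
$$
|\pi(v')-\pi(v)|\le|v'-v|/|v|.
$$
Indeed, $|\sin^2\alpha-\sin^2\beta|\le|\sin(\alpha-\beta)|$, and the distance from $v$ to the line through $v'$ is at most $|v'-v|$. The case $v'=0$ is immediate.

Apply this with $v=\psi(x)$ and $v'=c_a^{-1/2}Q\psi(z)$. Since $|\psi(x)|^2=\mu(x)$, every table $T\subseteq R$ satisfies
$$
\mathbb E_\mu\max_z\big|\pi(Q\psi(z))-\pi(\psi(x))\big|^2
\le\sum_y\|E_Q\psi_y\|^2\le s^2d. \tag{3}
$$

For $\eta>0$, let $F(p)$ be $1/2+(p-1/2)/\eta$ clipped to $[0,1]$. Define $g(z)=F(\pi(Q\psi(z)))$.

Suppose the conditional label probability at $x$ is $1/2\pm t$. The score $F(\pi(\psi(x)))$ has no excess loss if $t\ge\eta/2$. Otherwise its excess loss is $2t(1/2-t/\eta)\le\eta/8$. As $F$ is $(1/\eta)$-Lipschitz, (3) gives
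$$
\mathrm{rob}_{\mu,T}(g)\le\mathrm{err}_\mu^*+\eta/8+s\sqrt d/\eta.
$$
Take $\eta=2(s^2d)^{1/4}$. $\square$

### A.4 Proof of Theorem 1

**The tests.** For a move $e:x\to x'$ of $r$, let $\sigma(e,y)$ be the sign of $\mu(x',y)/c-\mu(x,y)$. Define
$$
\Phi_{r,c}(x,y)=\frac1c\sum_{e\text{ ending at }x}\sigma(e,y)-\sum_{e\text{ starting at }x}\sigma(e,y).
$$
For $x\in\mathcal X$, each sum has at most $L$ terms, so $|\Phi_{r,c}|\le b$. Rearranging the sums gives
$$
\mathbb E_\mu\Phi_{r,c}=\mathrm{def}_\mu(r,c),
\qquad
\mathbb E_P\Phi_{r,c}\le\mathrm{def}_P(r,c). \tag{4}
$$

**Sample size.** Set $\delta=(\varepsilon/3)^4/(5Ms^2)$. Allow
$$
J=1+\big\lceil2b^2\delta^{-2}\log(2|\mathcal X|)\big\rceil
$$
iterations, and return an arbitrary classifier if the algorithm has not stopped by then.

Each iteration has at most $K=1+2^M+M|\mathcal C|$ tests, all fixed before its batch is drawn. Use batches of size $O(b^2\delta^{-2}\log(6JK/\varepsilon))$. By Hoeffding's inequality, every batch mean is within $\delta$ of its mean under $P$, except with total probability $\varepsilon/3$.

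The total sample size and $1/\delta$ are polynomial in $M,s,\kappa,L,\log V$ and $1/\varepsilon$. Both are therefore at most $N$ for a suitable $C$. Assume from now on that all batch means are accurate.

**Termination.** Each update uses a test with $\mathbb E_P\Phi-\mathbb E_\mu\Phi\ge\delta$. Put $t=\delta/b^2$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(P\|\mu)$ by
$$
t\,\mathbb E_P\Phi-\log\mathbb E_\mu e^{t\Phi}\ \ge\ t\delta-t^2b^2/2=\delta^2/(2b^2).
$$
The divergence is initially at most $\log(2|\mathcal X|)$, so the algorithm stops within $J$ iterations. At that point, the means of every test under $\mu$ and $P$ differ by at most $3\delta$.

**Correctness.** Let $T$ be a table of $(1/N)$-synonymous rules. Changing $1/c$ by at most $\delta/L$ changes a defect by at most $\delta$. Each $r\in T$ thus has $\mathrm{def}_P(r,c)\le2\delta$ for some $c\in\mathcal C$. By (4), $\mathrm{def}_\mu(r,c)\le5\delta$.

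Hence $T\subseteq R$, and the robust loss for $T$ is one of the tests. Proposition 1 now gives
$$
\begin{aligned}
\mathrm{rob}_{P,T}(g)
&\le\mathrm{rob}_{\mu,T}(g)+3\delta\\
&\le\mathrm{err}_\mu(f)+\varepsilon/3+3\delta\\
&\le\mathrm{err}_P(f)+\varepsilon/3+6\delta .
\end{aligned}
$$
For fixed $(x,y)$, the probability over $U$ that some attack fools $\hat f$ equals $\max_z|g(z)-y|$. Since $6\delta\le\varepsilon/3$, adding the failure probability completes the proof. $\square$

### A.5 Proof of Theorem 2

**The inputs.** Let $\Gamma$ be a connected graph and $\lambda\ge2$ an integer. A *configuration* assigns a bit $\xi_v$ to each vertex and a bit $\zeta_e$ to each edge. It also assigns a tag in $\{1,\dots,\lambda\}$ to each incidence $(v,e)$, and this tag must be $1$ if $\xi_v\ne\zeta_e$. Call an incidence *loose* if its tag is $1$. We draw a configuration uniformly.

Given all tags, each component formed by the incidences that are not loose has one free bit. Making one incidence loose at most doubles the number of bit assignments. Given all other tags, an incidence is therefore loose with probability at most $2/(\lambda+1)$. It follows that
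$$
\Pr(j\text{ specified incidences are all loose})\le(2/\lambda)^j. \tag{5}
$$

Each incidence records $\xi_v$, $\zeta_e$ and its tag, using one of $q=2\lambda+2$ symbols. We store these symbols as follows.

- In (a), $\Gamma$ is the $k\times k$ grid and $\lambda=256$. Each vertex owns a $3\times3$ block. Its incidences occupy the midpoints of the corresponding sides, and all other pixels hold a fixed symbol. The window of a vertex is its block. The window of an edge is its two incidence pixels.
- In (b), $\Gamma=G$ and $\lambda=\lfloor S^{1/\Delta}/8\rfloor$, so that $2q^\Delta\le S\le V$. The token at $v$ lists the symbols of its incidences. The windows are the vertices and edges of $G$.

**The two distributions.** Fix an edge $e(v)$ at each vertex and put $\tilde\xi_v=\zeta_{e(v)}$. Below we choose a set $\mathcal A$ of bit assignments to the vertices. It will be disjoint from the set $\overline{\mathcal A}$ of their bitwise complements.

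Under $P_1$ the label is $\mathbf 1\{\xi\in\mathcal A\}$. The table $T_1$ allows any consistent change to one edge's bit and its two tags.

Under $P_2$ the label is $\mathbf 1\{\tilde\xi\in\mathcal A\}$. The table $T_2$ allows any consistent change to one vertex's bit and its tags.

Each phrase occurs in at most $S$ rules. Each move of $T_i$ preserves whether the input encodes a configuration, and preserves its label under $P_i$. So all defects are zero at ratio $1$, and the labeling function has zero robust error.

In (a), windows of the same kind are disjoint. In (b), the edges split into $\Delta+1$ matchings by Vizing's theorem. Thus an attack from $T_1$ can set all edge bits at will, and an attack from $T_2$ can set all vertex bits at will. Either can also set every tag to $1$.

Let $f$ be the labeling function of $P_1$. Put
$$
p=\Pr(\text{the two labels differ}),
\qquad
\theta=\Pr(\xi,\tilde\xi\in\mathcal A).
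$$
Then $f$ has error at most $p$ under both distributions, and their total variation distance is $p$.

**The attack.** Draw $x^1$ conditioned on $\xi,\tilde\xi\in\mathcal A$. Independently, draw $x^0$ conditioned on $\xi,\tilde\xi\in\overline{\mathcal A}$. By symmetry, both events have probability $\theta$. Let $z^y$ have the vertex bits of $x^y$, the edge bits of $x^{1-y}$, and all tags equal to $1$.

The table $T_1$ reaches $z^y$ from an example labeled $y$. The table $T_2$ reaches it from an example labeled $1-y$. Every classifier $g$ errs in one of these cases, for each $y$. Therefore
$$
\mathrm{rob}_{P_1,T_1}(g)+\mathrm{rob}_{P_2,T_2}(g)\ge2\theta.
$$
The laws of the two training samples are within $np$ in total variation. One of the learner's two expected robust errors is therefore at least $\theta-np/2$.

It remains to choose $\mathcal A$ with $\theta\ge0.45$ and $p\le\min(0.1/n,\,0.02)$.

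**Setting (a).** Let $\mathcal A$ consist of the assignments with both a left–right path and a top–bottom path of ones. A left–right path meets every top–bottom path, so $\mathcal A\cap\overline{\mathcal A}=\emptyset$.

Let $Z$ be the set of vertices with a loose incidence. Suppose that crossings in both directions avoid $Z$. Then $\xi$ and $\tilde\xi$ equal the same constant on their union, so both lie in $\mathcal A$ or both lie in $\overline{\mathcal A}$.

Otherwise, by planar duality, $Z$ contains a self-avoiding path of $k$ vertices that starts on the top or left side and may take diagonal steps. There are at most $2k8^{k-1}$ such paths. By (5), each lies in $Z$ with probability at most $(8/\lambda)^k$. For $k\ge3$ we obtain
$$
\max(p,\,1-2\theta)\le\frac k4\,4^{-k}\le0.1\cdot2^{-k},
$$
as required.

**Setting (b).** Identify an assignment with its set of ones, and let $\partial X$ be the number of edges leaving $X$. Let $\mathcal A$ consist of the assignments reachable from all ones by single flips while keeping $\partial<\mathrm{cw}(G)$.

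We first show that the empty set is not in $\mathcal A$. Otherwise there is a sequence $X_0,\dots,X_t$ from the empty set to all sites with
$$
|X_i\setminus X_{i-1}|\le1,\qquad \partial X_i<\mathrm{cw}(G).
$$
Among such sequences of this length, minimize $\sum_i\partial X_i$, and then $\sum_i|X_i|$.

Suppose that $X_{i-1}\not\subseteq X_i$. Then $\partial(X_{i-1}\cup X_i)\ge\partial X_i$, since otherwise we could replace $X_i$ by the union. Submodularity gives $\partial(X_{i-1}\cap X_i)\le\partial X_{i-1}$. Replacing $X_{i-1}$ by the intersection now contradicts minimality.

The sequence is therefore increasing, which contradicts the definition of cutwidth. Since complementation preserves $\partial$, we conclude that $\mathcal A\cap\overline{\mathcal A}=\emptyset$.

If $i$ incidences are loose, then $\partial\xi\le i$, and $\xi$ and $\tilde\xi$ differ at no more than $i$ sites. Flipping those sites one at a time keeps $\partial\le(\Delta+1)i$. The labels can therefore differ only if at least $j=\lceil\mathrm{cw}(G)/(\Delta+1)\rceil$ incidences are loose.

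There are at most $\Delta L$ incidences, and $\lambda\ge S^{1/\Delta}/16$. The assumption on $S$ gives $2\Delta L/\lambda\le0.1\,S^{-1/(2\Delta)}$. By (5),
$$
p\le\big(0.1\,S^{-1/(2\Delta)}\big)^j\le\min(0.1/n,\,0.02).
$$
Finally, with probability at least $0.9$ no incidence is loose, and then all bits are equal. Hence $\theta\ge0.45$. $\square$
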